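# What Does a Group Fair Bandit Learn About Bias?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm GroupFairTopInterval of Schumann, Lang, Mattei and Dickerson corrects biased feedback by subtracting a regression fitted to each group's past pulls. The correction decides which arms are pulled, so it is fitted to data of its own choosing. We ask what it converges to. For contexts with a bounded density, in any dimension and with any number of groups, we show that the algorithm descends a hidden objective: the mean square of the winning corrected score. With sign-symmetric contexts this objective is strongly convex and the limit is unique. With one-sided contexts, a group of merely average arms can take almost every pull. Without contexts, the algorithm asymptotically runs the Jefferson–D'Hondt method of apportionment, which disproves its published regret bounds. Finally, given two identical groups and no bias, it can almost surely report a large bias and leave one group an arbitrarily small share.

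> *When a measure becomes a target, it ceases to be a good measure.* — Marilyn Strathern

## 1 Introduction

A lender or employer who suspects that evaluations are biased may try to measure the bias and subtract it. If groups are equally able on average, a gap between their average evaluations reveals the bias. In a sequential setting, however, only the chosen candidates are evaluated, and they were chosen using the previous correction.

Schumann et al. [19] formalize this task as a contextual multi-armed bandit whose arms are partitioned into groups. Their algorithm, GroupFairTopInterval, keeps one regression per arm and one per group. The group regression corrects the scores. It is also offered to the user as a measurement of societal bias.

We ask what this measurement measures. Selection is known to distort a regression [14]. Here the distortion also changes the selection, so the process might correct itself, settle on a wrong answer, or cycle. We show that it is governed by a single objective function.

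**Running Example.** A lender sees four applicants per round, each with two features. The arms of the sensitive group $P_1$ have true coefficients $(1,-1)$ and $(-1,1)$, and their feedback carries an arbitrary linear bias. Both arms of $P_2$ have coefficient $0$ and unbiased feedback. The groups are equal on average.

If the features are independent and uniform on $[-\frac12,\frac12]$, the algorithm learns the bias and has sublinear regret. If they are uniform on $[0,\frac12]$, the optimal policy gives $P_1$ three quarters of the loans. The algorithm almost surely gives it a fraction tending to zero.

**Contributions.** We identify the objective, prove that the algorithm can converge only to its critical points, and give a converse for local minima (Theorem 1). We then determine the long-run behavior for symmetric contexts, one-sided contexts, constant contexts, and an instance with identical groups (Theorems 2–5). All results concern the stochastic algorithm itself, including its exploration and confidence bonuses.

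## 2 Related Work

Later work on biased feedback treats different mechanisms. Gaucher et al. [11] estimate a scalar bias from dedicated samples and prove nearly matching regret bounds of order $T^{2/3}$. Grazzi et al. [13] compare candidates by their rank within a group. Faw et al. [10] let the bias in the environment evolve with past choices. Nie et al. [16] and Wang et al. [21] study the bias of adaptively collected per-arm means, which vanishes as samples accumulate. To our knowledge, the limit of the group regression in [19] has not been studied.

The closest result to Theorem 5 is due to Komiyama and Noda [15], who show that greedy learning can discriminate between identical groups. Their failure comes from a lack of data, requires an unbalanced applicant pool, and is cured by upper confidence bounds. Ours occurs with probability one in a balanced pool. It survives confidence bounds, forced exploration and linearly many samples of every arm.

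Comparing the outcomes of selected candidates is Becker's outcome test [3], whose limitations are examined by Canay et al. [6]. A model that best fits the data generated by acting on it is the idea behind Berk–Nash equilibrium [8]. Learning of this kind need not converge in general [9].

Our objective has the form of a max-affine regression loss [12] with target zero. Reading a winner-take-all update as stochastic descent is an idea we take from online $k$-means [5, 7]. The trapping arguments follow a standard pattern in stochastic approximation and reinforced processes [4, 17].

## 3 Preliminaries

There are $n$ arms, partitioned into groups $P_1,\dots,P_m$ of at least two arms each. Arm $i$ belongs to group $g(i)$. The slates $(x_{1,t},\dots,x_{n,t})$ are independent copies of $X=(x_1,\dots,x_n)$, where $x_i\in\mathbb R^d$, $\|x_i\|\le1$ and $\mathbb E[x_ix_i^\top]\succ0$.

Arm $i$ has true reward $\beta_i\cdot x_{i,t}$, and group $j$ has a bias vector $\psi_j$. Pulling arm $a_t$ reveals
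$$y_t=\theta_{a_t}\cdot x_{a_t,t}+\xi_t,\qquad \theta_i=\beta_i+\psi_{g(i)},$$
with independent standard normal noise $\xi_t$. We express equality of the groups by $\sum_{i\in P_j}\beta_i=0$ for every $j$. Thus $\psi_j$ is the average of $\theta_i$ over $P_j$. The true regret is
$$R^*(T)=\sum_{t\le T}\Big(\max_i\beta_i\cdot x_{i,t}-\beta_{a_t}\cdot x_{a_t,t}\Big).$$
Let $K_{i,t}$ and $N_{j,t}$ count the pulls of arm $i$ and group $j$ before round $t$. Theorems 1–3 use the following assumption.

**(D)** The slate $X$ has a bounded density on $\mathbb R^{nd}$.

### 3.1 The Algorithm

Let $V_{i,t}$ and $\hat\theta_{i,t}$ be the Gram matrix and least squares estimate from the past pulls of arm $i$. Pooling the pulls of group $j$ gives
$$A_{j,t}=\sum_{i\in P_j}V_{i,t},\qquad \phi_{j,t}=A_{j,t}^{-1}\sum_{i\in P_j}V_{i,t}\hat\theta_{i,t}.$$
The vector $\phi_t=(\phi_{1,t},\dots,\phi_{m,t})$ is the learned bias, written $\hat\psi$ in [19].

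With probability $\varepsilon_t=t^{-1/3}$, the algorithm *explores* by pulling a uniformly random arm. Otherwise it *exploits* by maximizing
$$U_{i,t}=(\hat\theta_{i,t}-\phi_{j,t})\cdot x_{i,t}+q_t\|x_{i,t}\|_{V_{i,t}^{-1}}+q_{j,t}\|x_{i,t}\|_{A_{j,t}^{-1}},\qquad j=g(i). \tag{1}$$
Ties are broken uniformly, and play is uniform until all Gram matrices are invertible.

This is the multiple-group algorithm of [19], with the confidence widths used in its analysis. We allow any deterministic multipliers $q_t,q_{j,t}$, of either sign, that have size $O(\sqrt{\log t})$ and increments $O(1/t)$. These include the Gaussian quantiles of [19] with the horizon $T$ replaced by $t$. Theorem 4 also covers the original horizon-dependent quantiles.

Schumann et al. also give a *two-group version*. Its index is (1) with the sign of $q_{2,t}$ reversed, plus
$$\phi_{2,t}\cdot x_{i,t}+q_{2,t}\|x_{i,t}\|_{A_{2,t}^{-1}}.$$
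When all arms share a context, this term does not affect the choice, so Theorem 4 applies to that version. When $\theta_i=0$ on $P_2$, as in the running example, the term is negligible by (4) below, so Theorems 1–3 apply to it.

## 4 The Objective Behind the Algorithm

For a candidate bias $\phi\in\mathbb R^{md}$, define the corrected scores, the winning score and the objective by
$$s_i(\phi)=(\theta_i-\phi_{g(i)})\cdot x_i,\qquad M(\phi)=\max_i s_i(\phi),\qquad \Phi(\phi)=\tfrac12\,\mathbb E\big[M(\phi)^2\big].$$
Let $J=J(\phi)$ be the smallest index attaining the maximum. Under (D), Lemma 2 shows that
$$\nabla_j\Phi(\phi)=-\mathbb E\big[M(\phi)\,x_J\,\mathbb 1\{J\in P_j\}\big]. \tag{2}$$

**Theorem 1.** *Assume (D).*

*(a) Almost surely, $\sum_t\|\nabla\Phi(\phi_t)\|^2/t<\infty$. In particular, $\nabla\Phi(\phi_t)\to0$ along a set of rounds of density one. If $\phi_t$ converges, its limit is a critical point of $\Phi$.*

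*(b) Almost surely, if $\liminf_t N_{j,t}/t>0$ for every group, then $\phi_t$ is bounded and all its accumulation points are critical.*

*(c) Let $\phi^*$ be a strict local minimum and an isolated critical point of $\Phi$. Suppose that $\Pr(J(\phi^*)\in P_j)>0$ for every $j$. Then $\phi_t\to\phi^*$ with positive probability.*

*Proof Sketch.* A least squares update moves $\phi_{j,t}$ along the pulled context times its residual, preconditioned by $A_{j,t}^{-1}$. The algorithm pulls approximately the arm with the largest expected residual. By (2), the update is therefore a noisy descent step for $\Phi$. Exploration adds a vanishing term to the objective. It also keeps $A_{j,t}$ of order at least $t^{2/3}$, which makes the errors summable even when a group is starved. For (c), we steer the process close to $\phi^*$ and show that it is unlikely to climb out. ∎

Appendix A contains complete proofs of all the theorems.

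Accurate debiasing would make the *average* applicant's corrected score zero. The algorithm instead pushes the *winner's* corrected score toward zero. The next section shows when these goals agree.

## 5 Long-Run Allocations

### 5.1 Symmetric Contexts

**Theorem 2.** *Assume (D), and suppose that the law of $X$ is unchanged when any one $x_i$ is replaced by $-x_i$. Then $\Phi$ is strongly convex, and $\phi_t$ converges almost surely to its minimizer.*

*Suppose also that the $x_i$ are i.i.d. and that each multiset $\{\beta_i:i\in P_j\}$ is invariant under negation. Then $\phi_t\to\psi$ and $R^*(T)=o(T)$ almost surely.*

*Proof Sketch.* Averaging over signs turns $M^2$ into a weighted sum of the ordered squared scores. The weights are positive and nonincreasing, which gives strong convexity. The extra hypotheses make $\Phi$ symmetric about $\psi$. ∎

The condition on the coefficients always holds for groups of two arms. This proves the first half of the running example.

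### 5.2 One-Sided Contexts

Call an arm $i\in P_k$ *dominant* if $(\beta_i-\beta_l)\cdot x_l\ge0$ almost surely for every $l\in P_k$.

**Theorem 3.** *Assume (D), and suppose that some vector $\omega$ satisfies $\omega\cdot x_i>0$ almost surely for every $i$. Suppose that all arms of some group have the same coefficient. Then every group without a dominant arm almost surely receives $o(T)$ pulls.*

*Proof Sketch.* The homogeneous group's corrected scores tend to zero, so the winning score is asymptotically nonnegative. Stationarity in the direction $(\omega,\dots,\omega)$ then forces the winning score to zero. A group without a dominant arm can achieve this only by scoring below zero almost always. ∎

Nonnegative features satisfy the hypothesis on $\omega$, so this proves the second half of the running example. There the algorithm's average true reward tends to zero, the same as uniformly random play.

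### 5.3 Constant Contexts

Now let $d=1$ and $x_i\equiv1$. Write $\beta_j^*=\max_{i\in P_j}\beta_i$ and
$$v_j=\sum_{i\in P_j}(\beta_j^*-\beta_i)=|P_j|\,\beta_j^*.$$

**Theorem 4.** *If some $v_j$ is positive, then almost surely*
$$\frac{N_{j,T}}T\to\frac{v_j}{\sum_kv_k},\qquad \frac{R^*(T)}T\to\max_j\beta_j^*-\frac{\sum_jv_j\beta^*_j}{\sum_jv_j}.$$
*The same limits hold in probability for horizon-dependent multipliers of size $O(\sqrt{\log T})$.*

*Proof Sketch.* Only exploration pulls a group's inferior arms. Its best arm therefore has index approximately $\frac{3}{2n}t^{2/3}\,v_j/N_{j,t}$. The next pull goes to the group with the most "votes" $v_j$ per "seat" $N_{j,t}$. Asymptotically, this is the Jefferson–D'Hondt rule [2]. ∎

Regret is thus linear unless all nonzero $\beta_j^*$ coincide. For groups with true rewards $(2,-2)$ and $(1,-1)$, the shares are $2/3$ and $1/3$, and $R^*(T)\sim T/3$.

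This contradicts the $\tilde O(T^{2/3})$ bounds in Theorems 1 and 2 of [19]. The gap lies in their Lemmas 2 and 4, which treat the pooled estimate as centered at a fixed group parameter. That estimate weights the arms by how they were pulled.

### 5.4 Identical Groups

Take $d=1$, $P_1=\{1,2\}$, $P_2=\{3,4\}$ and $\psi=0$. Let $\beta_1=\beta_3=1$ and $\beta_2=\beta_4=-1$. Set $x_{i,t}=\beta_i\sigma_{i,t}$, where the $\sigma_{i,t}$ are independent. They equal $+1$ (a *strong* applicant) with probability $p$, and $-1$ (a *weak* applicant) otherwise.

The true reward of arm $i$ is $\sigma_{i,t}$. The two groups are exact copies, and all four arms have the same reward distribution.

**Theorem 5.** *Let $0<p\le1/100$. Almost surely, one group satisfies $\limsup_TN_{j,T}/T\le2p$, and*
$$\liminf_t|\phi_{1,t}-\phi_{2,t}|\ge1-5p.$$
*Each group is the disadvantaged one with probability $1/2$. Nevertheless, $R^*(T)=O(T^{2/3})$ almost surely.*

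*Proof Sketch.* An arm that wins a round in which everyone is weak moves its group's regression toward its own coefficient. This helps it win the next such round. At every late time, the current leader has probability bounded away from zero of keeping its lead forever. A zero–one law finishes the proof. ∎

This instance does not satisfy (D), so we analyze it directly. The objective still explains the outcome: $\Phi(0,0)=\frac12$ and $\Phi(1,1)=4p-2p^2$, whereas $\Phi(1,0)\le3p$.

## 6 General Discussion & Ethical Implications

In one sense the algorithm removes bias perfectly. Changing $\psi_j$ shifts $\hat\theta_{i,t}$ and $\phi_{j,t}$ equally, so the index (1) does not depend on the bias. The disparities above are all produced by the correction.

An audit may miss them. In Theorem 5, regret is sublinear and every arm's coefficient is learned correctly. The final disparity falls on the choice among equally qualified applicants, and the learned bias appears to justify it.

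A repair is simple. Replace $\phi_{j,t}$ by the unweighted average of $\hat\theta_{i,t}$ over $P_j$. By Lemma 1, every index is then eventually within $O(t^{-1/3}\sqrt{\log t})$ of the true reward. Hence $R^*(T)=O(T^{2/3}\sqrt{\log T})$ almost surely, the rate intended in [19].

Our results are asymptotic and do not dispute the finite-horizon experiments of [19].

## 7 Conclusion & Future Research

We have shown that (1) a bias regression fitted to its own selections descends the mean square of the winning score; (2) symmetry can make its limit correct; and (3) otherwise it can exclude a group, apportion pulls by within-group spread, or separate identical groups.

Several questions remain. Assumption (D) excludes an exact intercept feature. When a group is starved, Theorem 1 gives approximate stationarity only along a set of rounds of density one. We also do not know whether the two-group version can cycle for general arm-specific contexts.

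## A Proofs

Constants $c,C>0$ may depend on the instance and the multipliers, and may change from line to line. We write $\mathbb E_t$ for expectation given the history before round $t$. We use three published results.

- **Matrix Chernoff [20].** Let $Y$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $1$, and let $\mu=\lambda_{\min}(\mathbb EY)$. Then $\Pr(\lambda_{\min}(Y)\le\mu/2)\le de^{-\mu/8}$.
- **Self-normalized bound [1].** Suppose each $u_s$ is determined before the standard normal $\xi_s$ is drawn, and let $V=\sum_{s<t}u_su_s^\top$. With probability at least $1-\delta$,
$$\Big\|\sum_{s<t}u_s\xi_s\Big\|^2_{(I+V)^{-1}}\le\log\det(I+V)+2\log(1/\delta).$$
- **Robbins–Siegmund [18].** Suppose nonnegative adapted sequences satisfy $\mathbb E_tY_{t+1}\le(1+\alpha_t)Y_t-c_t+b_t$ and $\sum(\alpha_t+b_t)<\infty$. Then almost surely $Y_t$ converges and $\sum c_t<\infty$.

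### A.1 Two Lemmas

**Lemma 1.** *Let $G_t$ be the event that every arm satisfies*
$$\lambda_{\min}(V_{i,t})\ge ct^{2/3}\qquad\text{and}\qquad\|\hat\theta_{i,t}-\theta_i\|_{V_{i,t}}\le C\sqrt{\log t}.$$
*For suitable constants, $\Pr(G_t^c)\le Ct^{-2}$, whatever rule is used in exploitation rounds.*

*Proof.* The exploration pulls of arm $i$ contribute independent matrices to $V_{i,t}$, with means $(\varepsilon_s/n)\mathbb E[x_ix_i^\top]$. Matrix Chernoff gives the first bound. For large $t$, that bound implies $V_{i,t}^{-1}\preceq2(I+V_{i,t})^{-1}$. The self-normalized bound with $\delta=t^{-2}$ then gives the second. ∎

By Borel–Cantelli, $G_t$ almost surely holds for all large $t$. Put $e_t=Ct^{-1/3}\sqrt{\log t}$. On $G_t$, for every slate,
$$|U_{i,t}-s_i(\phi_t)|\le e_t. \tag{3}$$
Theorems 1–3 use no other property of the index.

Suppose all arms of $P_j$ have the same coefficient $\theta$. Since $V_{i,t}\preceq A_{j,t}$, on $G_t$ we also have
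$$\|\phi_{j,t}-\theta\|\le\|A_{j,t}^{-1/2}\|\sum_{i\in P_j}\|\hat\theta_{i,t}-\theta\|_{V_{i,t}}\le e_t. \tag{4}$$

Let $z_i\in\mathbb R^{md}$ contain $x_i$ in block $g(i)$ and zeros elsewhere. Then $s_i(\phi)=\theta_i\cdot x_i-\phi\cdot z_i$.

**Lemma 2.** *Assume (D). If a random arm $a$ satisfies $s_a(\phi)\ge M(\phi)-h$ almost surely, then*
$$\mathbb E\|s_a(\phi)z_a-M(\phi)z_J\|\le Ch, \tag{5}$$
*with $C$ independent of $\phi$ and $h$. Moreover, $\nabla\Phi=-\mathbb E[Mz_J]$, and this gradient is globally Lipschitz.*

*Proof.* The slate has bounded support and bounded density, so
$$\Pr(|u\cdot X|\le h)\le Ch/\|u\|\qquad\text{for all nonzero }u\in\mathbb R^{nd}. \tag{6}$$
Put $u_i=\theta_i-\phi_{g(i)}$. The norm in (5) is at most $h+2|M|\mathbb 1\{a\ne J\}$. On the event $\{J=i,a=k\}$ with $k\ne i$, we have $|M|\le\|u_i\|$ and $|s_i-s_k|\le h$. If $u_i=0$, the second term vanishes there. Otherwise, (6) bounds the probability of the event by $Ch/\|u_i\|$. Summing over pairs proves (5).

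For fixed $\phi$, arms $i$ and $k$ tie with probability zero unless $u_i=u_k=0$. So almost surely either the maximizer is unique or $M=0$. In both cases $M^2/2$ is differentiable at $\phi$ with gradient $-Mz_J$. Dominated convergence gives the formula for $\nabla\Phi$.

Finally, let $\|\phi'-\phi\|=h$ and $a=J(\phi')$. Then $s_a(\phi)\ge M(\phi)-2h$ and $|M(\phi')-s_a(\phi)|\le h$. Now (5) gives $\|\nabla\Phi(\phi')-\nabla\Phi(\phi)\|\le Ch$. ∎

### A.2 Proof of Theorem 1

**A drift inequality.** Define
$$\Phi_0=\frac1{2n}\sum_i\mathbb E[s_i^2],\qquad \Psi_t=(1-\varepsilon_t)\Phi+\varepsilon_t\Phi_0.$$
The gradients of $\Psi_t$ are Lipschitz, uniformly in $t$. Cauchy–Schwarz gives $\|\nabla\Psi_t\|^2\le2\Psi_t$ and $\|\nabla\Phi_0\|^2\le2\Phi_0$. Since $\varepsilon_t$ decreases, for $t\ge2$,
$$\Psi_{t+1}\le\frac{1-\varepsilon_{t+1}}{1-\varepsilon_t}\Psi_t\le(1+Ct^{-4/3})\Psi_t. \tag{7}$$

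Write $Y_t=\Psi_t(\phi_t)$ and $\gamma_t=\nabla\Psi_t(\phi_t)$. Let $A$ be the block diagonal matrix with blocks $A_{j,t}$. Let $z=z_{a_t}$, and let $\eta=s_{a_t}(\phi_t)+\xi_t$ be the residual in round $t$. The least squares recursion is
$$\phi_{t+1}-\phi_t=\frac{A^{-1}z\,\eta}{1+z^\top A^{-1}z}. \tag{8}$$

Work on $G_t$, where $\|A^{-1}\|\le Ct^{-2/3}$. By (3), an exploited arm scores within $2e_t$ of $M(\phi_t)$. Lemma 2 therefore gives
$$\mathbb E_t[z\eta]=-\gamma_t+\delta_t,\qquad\|\delta_t\|\le Ce_t,\qquad\mathbb E_t[\eta^2]\le C(1+Y_t).$$
Dropping the denominator in (8) changes the step by at most $Ct^{-4/3}|\eta|$. The Lipschitz bound on $\nabla\Psi_t$ now yields
$$\mathbb E_t\Psi_t(\phi_{t+1})\le Y_t-\gamma_t^\top A^{-1}\gamma_t+\gamma_t^\top A^{-1}\delta_t+Ct^{-4/3}(1+Y_t).$$
The cross term is at most $\frac12\gamma_t^\top A^{-1}\gamma_t+Ct^{-2/3}e_t^2$. Also $A\preceq tI$. Together with (7), this gives, on $G_t$,
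$$\mathbb E_tY_{t+1}\le(1+Ct^{-4/3})Y_t-\frac{\|\gamma_t\|^2}{2t}+Ct^{-4/3}\log t. \tag{9}$$

**Part (a).** Apply Robbins–Siegmund to $Y_t\mathbb 1\{G_\tau\cap\dots\cap G_t\}$ for $t\ge\tau$, and let $\tau\to\infty$. Almost surely, $Y_t$ converges and $\sum\|\gamma_t\|^2/t<\infty$. Next,
$$(1-\varepsilon_t)\nabla\Phi(\phi_t)=\gamma_t-\varepsilon_t\nabla\Phi_0(\phi_t),\qquad\|\varepsilon_t\nabla\Phi_0(\phi_t)\|^2\le2\varepsilon_tY_t.$$
Since $\sum\varepsilon_t/t<\infty$, the series in (a) converges. By Kronecker's lemma, the Cesàro averages of $\|\nabla\Phi(\phi_t)\|^2$ tend to zero. This gives convergence to zero along a set of density one.

The convergence of $Y_t$ also shows that, almost surely,
$$\text{if }\phi_t\text{ is bounded, then }\Phi(\phi_t)\text{ converges.} \tag{10}$$

**Part (b).** Slabs form a VC class. The uniform law of large numbers and (6) therefore give the following, almost surely, for each rational $h>0$. For all large $t$ and all unit vectors $u$, at most $Cht$ rounds $s<t$ have $\min_i|u\cdot x_{i,s}|\le h$. Hence
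$$u^\top A_{j,t}u\ge h^2(N_{j,t}-Cht).$$
On the event in (b), a small $h$ gives $\liminf\lambda_{\min}(A_{j,t})/t>0$ for all $j$. The definition of $\phi_t$ then shows that it is bounded.

By (8), $\|\phi_{t+1}-\phi_t\|\le B(1+|\xi_t|)/t$ for a finite random $B$. For fixed $h$ and large $t$, the strong law shows that the process moves at most $2Bh$ during $[t,(1+h)t]$.

Suppose $\|\nabla\Phi(\phi_t)\|$ exceeded a positive constant infinitely often. For small $h$, infinitely many disjoint such intervals would each contribute a fixed positive amount to the series in (a). This is impossible, so $\nabla\Phi(\phi_t)\to0$.

**Part (c).** Let $Q_\tau$ be the law of the data when exploitation rounds before $\tau$ play $J(\phi^*)$ and later rounds follow the algorithm. The actual algorithm pulls each arm with conditional probability at least $\varepsilon_t/n$. Hence $Q_\tau$ is absolutely continuous with respect to its law. It suffices to prove convergence with positive $Q_\tau$-probability for some $\tau$.

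Under $Q_\tau$, as $\tau\to\infty$, the pooled Gram matrix at time $\tau$ divided by $\tau$ tends in probability to $\mathbb E[z_Jz_J^\top]$. This matrix is positive definite, by (D) and the hypothesis that each group sometimes wins. The average of $z_{a_t}(s_{a_t}(\phi^*)+\xi_t)$ over $t<\tau$ tends to $-\nabla\Phi(\phi^*)=0$. So for some $h_\tau\to0$, the event
$$H=G_\tau\cap\{\|\phi_\tau-\phi^*\|\le h_\tau\}$$
has $Q_\tau$-probability tending to one.

Put $\Phi^*=\Phi(\phi^*)$. Choose $R>0$ so that $\phi^*$ is the only critical point and the only minimizer in the closed ball of radius $2R$ around it. Let $\kappa>0$ be the minimum of $\Phi-\Phi^*$ on $R\le\|\phi-\phi^*\|\le2R$. Let $\nu$ be the first $t\ge\tau$ at which $G_t$ fails or $\|\phi_t-\phi^*\|>R$.

We have $Y_t\le C$ for $\tau\le t<\nu$. So (9) gives, uniformly in $t\ge\tau$,
$$\mathbb E_{Q_\tau}[Y_{t\wedge\nu}\mathbb 1_H]\le\Phi^*+o(1).$$
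Let $S\subseteq H$ be the event that, in addition, $G_t$ holds and $|\xi_t|\le t^{1/3}$ for all $t\ge\tau$. Then $Q_\tau(S)\to1$. On $S$, the steps taken before $\nu$ have length at most $C\tau^{-1/3}\le R$, and so
$$Y_{t\wedge\nu}\ge(1-\varepsilon_\tau)\big(\Phi^*+\kappa\mathbb 1\{\nu\le t\}\big).$$
Since $Y\ge0$, the two displays imply $Q_\tau(\nu<\infty)\to0$.

On $\{\nu=\infty\}$, part (a) gives a subsequence converging to $\phi^*$. By (10), $\Phi(\phi_t)\to\Phi^*$, and hence $\phi_t\to\phi^*$. ∎

### A.3 Proof of Theorem 2

Multiply the contexts by independent uniform signs, which preserves their law. Order the absolute scores as $|s|_{(1)}\ge\dots\ge|s|_{(n)}$. With probability $2^{-k}$, the first positive sign in this order is the $k$th, and then $M=|s|_{(k)}$. With probability $2^{-n}$ all signs are negative, and then $M=-|s|_{(n)}$. Thus
$$\Phi=\tfrac12\,\mathbb E\sum_kc_k|s|_{(k)}^2,\qquad c_k=2^{-k}\ \ (k<n),\qquad c_n=2^{-(n-1)}.$$
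The weights are nonincreasing, so the rearrangement inequality gives
$$\Phi-nc_n\Phi_0=\tfrac12\,\mathbb E\max_\pi\sum_k(c_k-c_n)s_{\pi(k)}^2,$$
where $\pi$ ranges over permutations. The right side is convex in $\phi$. The function $\Phi_0$ is strongly convex, so $\Phi$ is too.

Since $Y_t$ is bounded, strong convexity makes $\phi_t$ bounded. Theorem 1(a) and (10) give $\Phi(\phi_t)\to\min\Phi$. Hence $\phi_t$ converges to the minimizer.

Under the extra hypotheses, choose a bijection $i\mapsto i'$ of each group with $\beta_{i'}=-\beta_i$. For $u\in\mathbb R^{md}$,
$$s_i(\psi+u)=(\beta_i-u_{g(i)})\cdot x_i,\qquad s_{i'}(\psi-u)=(\beta_i-u_{g(i)})\cdot(-x_{i'}).$$
So $\Phi(\psi+u)=\Phi(\psi-u)$, and the unique minimizer is $\psi$. By (3), the indices then approach the true rewards uniformly over slates. There are $o(T)$ exploration rounds, so $R^*(T)=o(T)$. ∎

### A.4 Proof of Theorem 3

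Fix a sample path on which $G_t$ eventually holds and $\nabla\Phi(\phi_t)\to0$ along a set $\mathcal T$ of density one. Probabilities below refer to a fresh slate, with $\phi_t$ held fixed.

Applying (4) to the homogeneous group gives $M(\phi_t)\ge-e_t$. Write $M_+=\max(M,0)$. By (2),
$$\mathbb E\big[M_+(\phi_t)\min_i\omega\cdot x_i\big]\le-\sum_j\omega\cdot\nabla_j\Phi(\phi_t)+\|\omega\|e_t\to0\quad\text{along }\mathcal T.$$
Since $\min_i\omega\cdot x_i>0$ almost surely, $M_+(\phi_t)\to0$ in probability along $\mathcal T$.

Let $P_k$ have no dominant arm. Suppose $\phi_{k,t}\to\theta_i$ along a subsequence of $\mathcal T$, for some $i\in P_k$. Then $(\theta_l-\theta_i)\cdot x_l\le0$ almost surely for all $l\in P_k$, so $i$ would be dominant. Hence there is $\kappa>0$ such that $\|\theta_i-\phi_{k,t}\|\ge\kappa$ for all $i\in P_k$ and all large $t\in\mathcal T$.

By (3), an exploited arm has score at least $-3e_t$. Fix $h>0$. For large $t\in\mathcal T$, the conditional probability of pulling from $P_k$ is at most
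$$\varepsilon_t+\Pr(M(\phi_t)>h)+\sum_{i\in P_k}\Pr(|s_i(\phi_t)|\le h)\le o(1)+Ch/\kappa,$$
by (6). Since $h$ is arbitrary, these conditional probabilities have Cesàro limit zero. The strong law for bounded martingale differences gives $N_{k,T}=o(T)$. ∎

### A.5 Proof of Theorem 4

Put $\Lambda=\sqrt{\log T}$, $\kappa=3/(2n)$ and $\Delta_i=\beta^*_{g(i)}-\beta_i$. We use two facts, uniformly over $t\in[\sqrt T,T]$:

- the event $G_t$ holds;
- each arm has been explored $(1+o(1))\kappa t^{2/3}$ times.

By Lemma 1 and the strong law, they hold almost surely as $T\to\infty$. For horizon-dependent multipliers, they hold with probability tending to one. The rest of the proof is deterministic.

Let $E_{j,t}=\sum_{i\in P_j}K_{i,t}\Delta_i$. On $G_t$,
$$\phi_{j,t}=\max_{i\in P_j}\theta_i-E_{j,t}/N_{j,t}+O\big(\Lambda/\sqrt{N_{j,t}}\big).$$
Therefore, for $i\in P_j$,
$$U_{i,t}=-\Delta_i+E_{j,t}/N_{j,t}+O\big(\Lambda/\sqrt{K_{i,t}}\big). \tag{11}$$
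The error is $o(1)$. So an arm with $\Delta_i>0$ loses to a best arm of its own group and is never exploited during $[\sqrt T,T]$. For $t\ge T^{5/6}$ we have $\sqrt T=o(t^{2/3})$, and hence
$$E_{j,t}=(v_j+o(1))\kappa t^{2/3}.$$

We claim that for all $j,k$,
$$v_kN_{j,T}\le v_jN_{k,T}+o(T). \tag{12}$$
Let $t<T$ be the last round that exploits an arm $i\in P_j$ with $K_{i,t}\ge T^{5/6}$. If there is none, then $N_{j,T}=O(T^{5/6})$ and (12) holds. Otherwise $t\ge T^{5/6}$ and $N_{j,t}=N_{j,T}-O(T^{5/6})$.

Let $l$ be the most pulled arm of $P_k$ with $\Delta_l=0$, at time $t$. Every arm has at least $ct^{2/3}$ pulls, and inferior arms have $O(t^{2/3})$. Hence $K_{l,t}\ge cN_{k,t}$. From $U_{i,t}\ge U_{l,t}$ and (11),
$$\frac{E_{k,t}}{N_{k,t}}\le\frac{E_{j,t}}{N_{j,t}}+O\Big(\Lambda T^{-5/12}+\frac{\Lambda}{\sqrt{N_{k,t}}}\Big).$$
Multiply by $N_{j,t}N_{k,t}/(\kappa t^{2/3})$. The error becomes $O(\Lambda T^{11/12})=o(T)$, which proves (12).

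Summing (12) over $k$ gives $N_{j,T}/T\le v_j/\sum_kv_k+o(1)$. The counts sum to $T-1$, so equality holds in the limit for every $j$. All but $o(T)$ pulls go to a best arm of some group, which gives the regret formula. ∎

### A.6 Proof of Theorem 5

We omit time subscripts when they are clear.

**Step 1: strong applicants beat weak ones.** Let $i'$ be the other arm in the group $j$ of arm $i$. The variable $\zeta_t=\sigma_{a_t,t}\xi_t$ is standard normal and independent of everything up to the choice of $a_t$. Let $\bar\zeta_i$ be its average over the past pulls of arm $i$. Then $\hat\theta_i=\beta_i(1+\bar\zeta_i)$, and (1) becomes
$$U_i=\sigma_ir_iD_j+w_i,$$
where
$$r_i=\frac{K_{i'}}{N_j},\qquad D_j=2+\bar\zeta_i+\bar\zeta_{i'},\qquad w_i=\frac{q_t}{\sqrt{K_i}}+\frac{q_{j,t}}{\sqrt{N_j}}.$$
By Lemma 1, almost surely $D_j\to2$, and one of the following holds at each late round.

- $K_i\ge t^{3/4}$. Then $|w_i|\le Ct^{-3/8}\sqrt{\log t}$ and $r_i\ge ct^{-1/3}$.
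- $K_i<t^{3/4}$. Then $|w_i|\le e_t$ and $r_i\ge ct^{-1/12}$.

In both cases $w_i=o(r_i)$, so eventually $U_i$ has the sign of $\sigma_i$. From then on only exploration incurs regret, which proves $R^*(T)=O(T^{2/3})$.

Each arm is the only strong one with probability $p(1-p)^3\ge0.97p$. Call round $t$ *regular* if $K_i\ge0.96pt$ and $|\bar\zeta_i|\le t^{-1/4}$ for all $i$. Almost surely, all late rounds are regular.

Below, $t$ exceeds a large deterministic threshold. At a regular round, $U_i$ then has the sign of $\sigma_i$, and all error terms are uniform.

**Step 2: a small lead tends to grow.** Put $L_i=r_iD_{g(i)}-w_i$, and call an arm that minimizes $L_i$ a *leader*. An exploitation round in which everyone is weak goes to a leader. Write $\Delta$ for a one-round increment. At a regular round,
$$\Delta r_i=\frac{(1-r_i)\mathbb 1\{a_t=i'\}-r_i\mathbb 1\{a_t=i\}}{N_{g(i)}+1},\qquad t\,\Delta L_i=2t\,\Delta r_i+b_i\zeta_t+o(1). \tag{13}$$
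Here $|b_i|\le C$, and $b_i$ is determined by the past and $a_t$. The second formula uses $\Delta\bar\zeta_{a_t}=(\zeta_t-\bar\zeta_{a_t})/(K_{a_t}+1)$ and $\Delta w_i=o(1/t)$.

Suppose $t$ is regular and $\ell$ is the unique leader. Then $\ell$ is pulled with probability at least $0.96$. Each other arm is pulled with probability between $0.96p$ and $1.01p$. For $k\ne\ell$, let $\Gamma_k=L_k-L_\ell$. We claim that
$$\Gamma_k\le p/10\quad\Longrightarrow\quad t\,\mathbb E_t\Delta\Gamma_k\ge p. \tag{14}$$

The premise gives $r_k\le r_\ell+p/10$. Also $\max(r_k,r_\ell)\ge1.92p$. Indeed, if $k=\ell'$ the two numbers sum to one, and otherwise one of their groups has at most $t/2$ pulls. Thus $r_\ell\ge1.8p$, and
$$\mathbb E_t\Delta r_\ell\le\frac{1.01p-0.96r_\ell}{N_{g(\ell)}+1}\le-\frac{r_\ell}{3t}.$$

If $k=\ell'$, then $\mathbb E_t\Delta r_k=-\mathbb E_t\Delta r_\ell\ge0$. If $k$ is in the other group, then
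$$\mathbb E_t\Delta r_k\ge\frac{p\,(0.96-1.97r_k)}{N_{g(k)}+1}.$$
This is nonnegative when $r_k\le0.48$.

When $r_k>0.48$, we have $r_\ell\ge0.479$. Since $L_\ell\le L_{\ell'}$, we also have $r_\ell\le\frac12+o(1)$, so $r_k\le0.502$. Using $N_{g(k)}\ge1.92pt$, the lower bound is then at least $-0.02/t\ge-r_\ell/(20t)$.

In every case,
$$t\,\mathbb E_t[\Delta r_k-\Delta r_\ell]\ge\big(\tfrac13-\tfrac1{20}\big)r_\ell\ge0.51p.$$
Together with (13), this proves (14).

**Step 3: a modest lead is likely to last.** At a regular round, $Z_k=(t+1)\Delta\Gamma_k$ satisfies $|Z_k|\le C(1+|\zeta_t|)$. Hence, for $0<\lambda\le1$,
$$\mathbb E_te^{-\lambda Z_k}\le1-\lambda\,\mathbb E_tZ_k+C\lambda^2.$$
Fix $\lambda$ so small that this is always at most $2$, and is at most $1$ whenever (14) applies.

For a fixed arm $\ell$, set
$$W_t=\sum_{k\ne\ell}e^{-\lambda t\,\Gamma_{k,t}}.$$
If $W_t<1$, then $\ell$ is the unique leader. If $t$ is also regular, then
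$$\mathbb E_tW_{t+1}\le W_t+3e^{-\lambda pt/10}.$$
Stop at the first round that is irregular or has $W_t\ge1$. Adding the tail sum of the errors makes the stopped process a nonnegative supermartingale.

Start from a late round with $W_t\le1/4$. By the maximal inequality, with probability at least $1/2$, either an irregular round occurs or $\ell$ remains the unique leader forever.

**Step 4: some lead lasts.** Start at any late round $\tau$, and let $\ell$ be a leader. Call a round *favorable* if everyone is weak, the algorithm pulls $\ell$, and $|\zeta_t|\le h$, where $h$ is a small constant. While $\ell$ is a leader, each round is favorable with probability bounded away from zero.

In a regular favorable round, $t\Delta r_\ell\le-0.96p$ and $\Delta r_k\ge0$ for all $k\ne\ell$. For small $h$, (13) shows that each $t\Gamma_k$ increases by at least $p$. In particular, $\ell$ remains a leader. A fixed number of consecutive such rounds brings $W$ below $1/4$.

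Let $F$ be the event that some arm is eventually the unique leader forever. For large $\tau_0$, let $F_{\tau_0}$ be the union of $F$ and the event that some round $t\ge\tau_0$ is irregular. With Step 3, we have shown that
$$\Pr(F_{\tau_0}\mid\text{history before }\tau)\ge c>0\qquad\text{for all }\tau\ge\tau_0.$$
By Lévy's zero–one law, $\Pr(F_{\tau_0})=1$. Letting $\tau_0\to\infty$ gives $\Pr(F)=1$.

**Step 5: shares and learned bias.** Let $\ell$ be the permanent leader. Every other arm $k$ is eventually pulled only when it is strong or is explored. Therefore
$$p(1-p)^3-o(1)\le K_{k,t}/t\le p+o(1).$$
So the group not containing $\ell$ has upper share at most $2p$. By symmetry, each group is this one with probability $1/2$.

Finally, $|\phi_{j,t}|=|K_i-K_{i'}|/N_j+o(1)$ for $P_j=\{i,i'\}$. For the disadvantaged group, the limit superior of this quantity is at most
$$\frac{1-(1-p)^3}{1+(1-p)^3}\le2p.$$
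For the group of $\ell$, its limit inferior is at least $1-2p/(1-2p)\ge1-3p$. Hence $\liminf_t|\phi_{1,t}-\phi_{2,t}|\ge1-5p$. ∎
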